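# Lipschitz functions on the optimal representatives of weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolla and Tusnády conjectured that the optimal $k$-dimensional representatives of a weighted graph carry a $\sqrt k$-Lipschitz function which is orthogonal to the affine functions and whose variance is at least their $(k+1)$-variance. We show that this fails for every $k\ge 6$, and that the best Lipschitz constant is $(1+o(1))\sqrt{2k}$ as $k\to\infty$. More generally, fix $\alpha\ge0$, and allow $m=\lfloor k^\alpha\rfloor+1$ clusters and $m$ arbitrary orthogonality conditions. Then the square of the best constant, over all finitely supported distributions in $\mathbb R^k$, is $(\lfloor\alpha\rfloor+1+o(1))k$. The value $\sqrt k$ is correct for $k+1$ well-separated clusters whose inner covariance is at most $I_k/4$.

## 1. Basic notations

Let $G=(V,W)$ be a connected weighted graph. The matrix $W=(w_{il})$ is symmetric and nonnegative, has zero diagonal, and its entries add up to 1. Put $d_i=\sum_l w_{il}$ and $D=\operatorname{diag}(d_i)$, and let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-D^{-1/2}WD^{-1/2}$. The *optimal $k$-dimensional representatives* $x_i\in\mathbb R^k$ of the vertices [3] satisfy

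$$\sum_i d_ix_i=0,\qquad \sum_i d_ix_ix_i^{\mathrm T}=I_k,\qquad \sum_{i<l}w_{il}|x_i-x_l|^2=\lambda_1+\dots+\lambda_k .$$

We regard them as a random vector $X$ which takes the value $x_i$ with probability $d_i$. Any random vector with finitely many values will be called a *configuration*. It is *isotropic* if $\mathrm EX=0$ and $\mathrm EXX^{\mathrm T}=I_k$. We write $\Omega$ for its set of values, $\mu$ for its distribution, and $\|f\|^2=\mathrm E|f(X)|^2$. Its *$m$-variance* is

$$S_m^2(X)=\min_{C\subset\mathbb R^k,\ |C|\le m}\mathrm E\operatorname{dist}(X,C)^2 .$$

Clearly $S_m(X)\le S_m(Z)+\|X-Z\|$. A real Lipschitz function on a subset of $\mathbb R^k$ extends to $\mathbb R^k$ with the same constant, by McShane's formula. We use this freely.

**Definition 1.1.** Let $L_k$ be the infimum of the numbers $L$ such that, for every isotropic configuration $X$ in $\mathbb R^k$, there is an $L$-Lipschitz function $f$ with

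$$\mathrm Ef(X)=0,\qquad \mathrm EXf(X)=0,\qquad \|f\|^2\ge S_{k+1}^2(X). \tag{1.1}$$

Using such an $f$ as a test vector for $\lambda_{k+1}$ gives, for optimal representatives,

$$S_{k+1}^2(X)\le L_k^2\,\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}}. \tag{1.2}$$

The proof of Theorem 5.1 in [3] shows that $L_1\le1$. The existence of $f$ for general $k$ is the unproved Lemma 5.3 of [3], where the constant $\sqrt k$ is conjectured. We prove that $L_k>\sqrt k$ for $k\ge6$ and that $L_k^2/k\to2$. Our examples concern this lemma. They do not refute Conjecture 5.2 of [3], the eigenvalue inequality that the lemma was meant to prove.

The closest later work known to us is [4], where the $k$-dimensional representatives are divided into $2^k$ clusters instead of $k+1$. In [8] a single eigenvector is approximated by a step vector, and in [10] the variance within the clusters is estimated by means of conductances. We know of no earlier estimate of $L_k$ for $k\ge2$.

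## 2. Gaussian examples

First we observe that nothing is lost by allowing all isotropic configurations in Definition 1.1.

**Proposition 2.1.** *Every isotropic configuration in $\mathbb R^k$ is distributed as the optimal $k$-dimensional representatives of a connected weighted graph with $\lambda_k<\lambda_{k+1}$.*

**Proof.** Take the vertex set $\Omega\times\{0,1\}$. Join $(x,0)$ to $(y,1)$ with weight $\frac12\mu(x)\mu(y)(1+t\langle x,y\rangle)$, where $0<t<1$ is so small that all these weights are positive. The vertices $(x,0)$ and $(x,1)$ have degree $\mu(x)/2$.

On $L^2(\mu)$ the kernel $1+t\langle x,y\rangle$ has eigenvalue 1 on the constants, $t$ on the linear functions, and 0 on their orthogonal complement. The transition matrix of the graph has these eigenvalues and their negatives. Hence $\lambda_1=\dots=\lambda_k=1-t<1\le\lambda_{k+1}$, and both $(x,0)$ and $(x,1)$ are represented by $x$. □

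**Theorem 2.2.** *Let $k,m,j$ be positive integers and let $\delta>0$. There is an isotropic configuration $X$ in $\mathbb R^k$ such that*

$$S_m^2(X)\ge k\,m^{-2/k}-\delta,$$

*while $\|f\|^2\le 1/j+\delta$ for every 1-Lipschitz $f$ orthogonal to all polynomials of degree less than $j$.*

**Proof.** Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^k$. Suppose that $Q$ takes at most $m$ values and $\mathrm E|\Gamma-Q|^2=\Delta$. Conditioning on $Q$ lowers differential entropy by at most $\log m$, and the Gaussian distribution maximizes entropy for a given second moment. Therefore

$$\tfrac k2\log(2\pi e)-\log m\le\tfrac k2\log(2\pi e\Delta/k).$$

This is the classical rate–distortion bound $S_m^2(\Gamma)\ge km^{-2/k}$.

If $f$ is 1-Lipschitz and orthogonal, in Gaussian measure, to the polynomials of degree less than $j$, its Hermite expansion gives

$$\mathrm Ef(\Gamma)^2\le \mathrm E|\nabla f(\Gamma)|^2/j\le1/j. \tag{2.1}$$

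Choose isotropic configurations $X_N$ tending to $\Gamma$ in every $L^p$, $p<\infty$. For instance, round each coordinate symmetrically and rescale. Then $S_m(X_N)\to S_m(\Gamma)$.

Suppose that the second assertion fails for infinitely many $X_N$, with functions $f_N$. Since $\mathrm Ef_N(X_N)=0$, we have $|f_N(0)|\le\sqrt k$. So a subsequence converges locally uniformly to a 1-Lipschitz function $f$. Along it $f_N(X_N)\to f(\Gamma)$ in $L^2$, by the Lipschitz condition and dominated convergence. Thus $f$ satisfies the Gaussian orthogonality conditions and $\mathrm Ef(\Gamma)^2\ge1/j+\delta$. This contradicts (2.1). □

## 3. Optimal Lipschitz constants

The upper estimate needs neither isotropy nor the particular form of the conditions in (1.1).

**Definition 3.1.** For a configuration $X$ put

$$\omega_m(X)=\inf_{u_1,\dots,u_m}\ \sup\{\|f\|:\ f\text{ is 1-Lipschitz},\ \mathrm Ef(X)u_i(X)=0\ \ (i=1,\dots,m)\},$$

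where the $u_i$ are arbitrary real functions. Let $L_{k,m}$ be the infimum of the numbers $L$ such that $S_m(X)\le L\,\omega_m(X)$ for all configurations in $\mathbb R^k$.

Thus $\omega_m$ is the Gelfand width [11] of the Lipschitz ball in $L^2(\mu)$. Taking for the $u_i$ the indicators of optimal clusters shows that $\omega_m\le S_m$. If $F$ is an $L$-Lipschitz map, then

$$\omega_m(F(X))\le L\,\omega_m(X), \tag{3.1}$$

because a linear condition on $f\circ F$ is a linear condition on $f$.

**Theorem 3.2.** *Let $j\ge1$ be an integer and let $0<\varepsilon\le1$. There are $K$ and $k_0$, depending only on $j$ and $\varepsilon$, such that for $k\ge k_0$, $1\le m\le k^{j-\varepsilon}$ and every configuration $X$ in $\mathbb R^k$,*

$$S_m^2(X)\le\bigl(1+Kk^{-\varepsilon/(18j)}\bigr)\,jk\,\omega_m^2(X).$$

Consequently the examples of Section 2 are asymptotically the worst ones.

**Theorem 3.3.** *For every $k$ we have $L_k^2\ge2k(k+1)^{-2/k}$. In particular $L_k>\sqrt k$ for $k\ge6$. Moreover,*

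$$L_k=(1+o(1))\sqrt{2k}\qquad(k\to\infty).$$

**Theorem 3.4.** *Let $\alpha\ge0$ be fixed and let $m=\lfloor k^\alpha\rfloor+1$. Then*

$$\lim_{k\to\infty}L_{k,m}^2/k=\lfloor\alpha\rfloor+1 .$$

Some restriction on $m$ is necessary for a constant of order $\sqrt k$. Indeed, Theorem 2.2 with $j=k$ gives $L_{k,4^k}\ge k/4$.

The plan of the proof of Theorem 3.2 is as follows. If $\omega_m$ is small, most of the configuration splits into separated cells on which Lipschitz functions are concentrated (Lemma 4.4). There may be many more than $m$ cells, but a dimension-free estimate (Lemma 4.3) shows that their inner variance is still at least about $S_m^2$. On the cells we use a random form of degree $j$ (Lemma 4.5). It has the required slope only at typical points, and Lemma 4.2 repairs it at the other points while keeping the $m$ conditions exactly.

## 4. Proof of theorems

For a map $\Phi:\Omega\to\mathbb R^M$ put

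$$T_m(\Phi,X)=\min_{\dim H\le m}\|\operatorname{dist}(\Phi(X),H)\|,$$

where $H$ runs over linear subspaces. Let $\xi$ be a standard Gaussian vector in $\mathbb R^M$.

**Lemma 4.1.** *Given $u_1,\dots,u_m$, there is an orthogonal projection $\xi'$ of $\xi$ with the following properties. The function $g(x)=\langle\xi',\Phi(x)\rangle$ is always orthogonal to all the $u_i$, and $\mathrm E_\xi\|g\|^2\ge T_m^2(\Phi,X)$. Furthermore, $\mathrm P(\xi'\in\mathcal B)\ge\mathrm P(\xi\in\mathcal B)$ for every closed convex set $\mathcal B=-\mathcal B$.*

**Proof.** Let $H$ be spanned by the vectors $\mathrm Eu_i(X)\Phi(X)$, and project onto $H^\perp$. Then $g$ is orthogonal to the $u_i$, and $\mathrm E_\xi g(x)^2=\operatorname{dist}(\Phi(x),H)^2$. The last assertion is Anderson's inequality [1]: decreasing the covariance matrix of a centred Gaussian vector does not decrease the probability of a symmetric convex set. □

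**Lemma 4.2.** *Let $C$ be an optimal set of centres for $S_m(X)>0$. Let $\Phi:\Omega\cup C\to\mathbb R^M$ be $L$-Lipschitz and vanish on $C$. Suppose that closed symmetric convex sets $\mathcal B_x$ $(x\in\Omega\cup C)$ are given, with $\mathrm P(\xi\in\mathcal B_x)\ge1-\delta$ and with $\mathcal B_x=\mathbb R^M$ for $x\in C$, such that*

$$|\langle z,\Phi(x)-\Phi(y)\rangle|\le L|x-y|\qquad\text{for all }z\in\mathcal B_x\cap\mathcal B_y .$$

*Then*

$$T_m(\Phi,X)\le L\bigl(\omega_m(X)+12m\delta^{1/4}S_m(X)\bigr).$$

**Proof.** Fix $u_1,\dots,u_m$ for which the supremum $w$ in Definition 3.1 is finite, and take $g$ from Lemma 4.1. Let $\mathcal L$ be the space of functions on $\Omega\cup C$ that vanish on $C$, normed by the Lipschitz constant. Write $S=S_m(X)$. Then $\|b\|\le S\operatorname{Lip}(b)$ for $b\in\mathcal L$.

Call $x$ *good* if $\xi'\in\mathcal B_x$. On the good points $g$ is $L$-Lipschitz. Let $f_0\in\mathcal L$ be the McShane extension of this restriction, and put $e=g-f_0$. For $x\ne y$ consider

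$$D_{xy}e=\frac{e(x)-e(y)}{|x-y|}.$$

This random variable vanishes outside an event of probability at most $2\delta$, and its $L^4$-norm is at most $3^{1/4}L+L\le3L$. By Hölder's inequality,

$$\bigl(\mathrm E_\xi(D_{xy}e)^2\bigr)^{1/2}\le4L\delta^{1/4}. \tag{4.1}$$

Taking for $y$ the centre nearest to $x$, we get $(\mathrm E_\xi\|e\|^2)^{1/2}\le4L\delta^{1/4}S$. The unit ball of $\mathcal L^*$ is the convex hull of the functionals $D_{xy}$. Hence (4.1) holds with any fixed functional of norm at most 1 in place of $D_{xy}$.

The orthogonality conditions span a subspace of $\mathcal L^*$ of dimension at most $m$. By Auerbach's lemma and the Hahn–Banach theorem, this subspace has a basis of unit functionals $\Lambda_i$ for which there are unit vectors $b_i\in\mathcal L$ with $\Lambda_i(b_l)=\delta_{il}$. Put

$$f=f_0+\sum_i\Lambda_i(e)b_i,\qquad \beta=\sum_i|\Lambda_i(e)| .$$

Then $\Lambda_i(f)=\Lambda_i(g)=0$ and $\operatorname{Lip}(f)\le L+\beta$. Therefore

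$$\|g\|\le(L+\beta)w+\beta S+\|e\|.$$

Since $(\mathrm E_\xi\beta^2)^{1/2}\le4mL\delta^{1/4}$, it follows that

$$T_m(\Phi,X)\le Lw+4mL\delta^{1/4}(w+2S).$$

Take the infimum over the $u_i$ and use $\omega_m\le S$. □

The next lemma reduces the number of clusters to exactly $m$. Its proof uses ball growing as in [2, 9], and it adapts the filtering and rounding method for the $k$-median problem from [5].

**Lemma 4.3.** *There is an absolute constant $K$ such that, for every configuration $Z$ and all $n\ge m\ge1$,*

$$S_m(Z)\le K\log^4(2n)\,\bigl(\omega_m(Z)+S_n(Z)\bigr).$$

**Proof.** Let $Y$ be a function of $Z$ with at most $n$ values and $\|Z-Y\|=S_n(Z)$. Denote by $p(y)>0$ the probabilities of these values. It suffices to estimate $s=S_m(Y)$, and we may suppose that $s>0$. Put $\ell=\log_2(2n)$ and

$$\sigma(x)=\min_y\Bigl(|x-y|+ns/\sqrt{p(y)}\Bigr).$$

This function is positive and 1-Lipschitz, and $\|\sigma(Y)\|\le n^{3/2}s$.

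*A family of tents.* For $r\in2^{\mathbb Z}$, call a value $y$ *active at $r$* if

$$\sigma(y)/(16n^2)\le r\le\sigma(y)/2 .$$

The values active at $r$ can be divided into groups of diameter at most $r$, coloured with at most $\ell$ colours, so that distinct groups of one colour are more than $r/(2\ell)$ apart. To see this, grow a ball around one of the remaining points in steps of $r/(2\ell)$, and stop when the next step would at most double the number of remaining points in it. This takes at most $\log_2n$ steps. Make the ball a group, set the next shell aside, and continue with the other points. At least half of the points get the first colour in this way. Repeat with the points set aside.

For each scale $r$ and each of its groups $U$, take the tent

$$x\mapsto\bigl(r/(4\ell)-\operatorname{dist}(x,U)\bigr)_+ .$$

Let $\Phi$ have these tents as its coordinates. There are $O(n\ell)$ of them.

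If a tent of scale $r$ is positive at $x$, some $y$ active at $r$ has $|x-y|\le\sigma(y)/2$. Hence $\sigma(x)/(32n^2)\le r\le\sigma(x)$. For each scale and colour at most one tent is positive at $x$, so altogether $O(\ell^2)$ tents are. It follows that $\Phi$ is $O(\ell)$-Lipschitz and that $\langle a,\Phi\rangle$ is $O(\ell^2\|a\|_\infty)$-Lipschitz.

Since $\mathrm E_\xi\|\xi'\|_\infty^2=O(\ell)$, Lemma 4.1 gives $T_m(\Phi,Z)=O(\ell^{5/2})\,\omega_m(Z)$. Consequently

$$T_m(\Phi,Y)\le O(\ell^{5/2})\bigl(\omega_m(Z)+S_n(Z)\bigr). \tag{4.2}$$

Let $H$ attain $T_m(\Phi,Y)$, and put

$$t(y)=32\ell\operatorname{dist}(\Phi(y),H)+\sigma(y)/(4n^2).$$

We shall prove that

$$s\le2\|t(Y)\|. \tag{4.3}$$

This gives $s\le64\ell\,T_m(\Phi,Y)+s/2$, and the lemma then follows from (4.2). In proving (4.3) we may suppose that $\|t(Y)\|<s$. In particular $t(y)\le s/\sqrt{p(y)}$.

*Selection of centres.* Scan the values in increasing order of $t$. If a previously selected point lies within distance $t(y)$ of $y$, attach $y$ to such a point. Otherwise select $y$ and attach it to itself. Let $z_1,\dots,z_q$ be the selected points. Moving every value to its selected point changes $Y$ by at most $\|t(Y)\|<s$ in norm, so $q>m$.

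Let $\rho_i$ be the distance from $z_i$ to the nearest other selected point. Put $t_i=t(z_i)$ and $\rho_i'=\min(\rho_i,\sigma(z_i))$. By the selection rule, $\rho_i>t_i$. Hence $z_i$ is active at the scale $r\in(\rho_i'/4,\rho_i'/2]$. The tent $\tau_i$ of its group at this scale satisfies $\tau_i(z_i)\ge\rho_i'/(16\ell)$ and vanishes at all other selected points.

Form a $q\times q$ matrix as follows. For the $i$th row, project $\Phi(z_i)$ onto $H$, keep the coordinates $\tau_1,\dots,\tau_q$, and divide by $\tau_i(z_i)$. This matrix has rank at most $m$, and its $i$th row is within $t_i/(2\rho_i')$ of the $i$th row of $I_q$. The squared Frobenius distance from $I_q$ to a matrix of rank at most $m$ is at least $q-m$. Thus

$$\sum_i(t_i/\rho_i')^2\ge4(q-m). \tag{4.4}$$

Suppose that $\rho_i>\sigma(z_i)$, and let $y$ attain the minimum defining $\sigma(z_i)$. If $y$ were attached to another selected point, we would have $\rho_i\le|z_i-y|+t(y)\le\sigma(z_i)$. So $y$ is attached to $z_i$, and $t_i\le t(y)\le\sigma(z_i)/n$. All such indices together contribute at most 1 to (4.4). Hence the numbers $\gamma_i=(t_i/\rho_i)^2<1$ satisfy

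$$\sum_i\gamma_i\ge2(q-m).$$

*Removal of $q-m$ centres.* Join each $z_i$ to its nearest selected neighbour, breaking ties by the least index. The resulting graph is a forest. One class $I$ of a proper two-colouring has $\sum_{i\in I}\gamma_i\ge q-m$.

Let $P_i$ be the total probability attached to $z_i$. Choose the $q-m$ indices in $I$ with the smallest $P_i\rho_i^2$. Since $\gamma_i\le1$, the sum of these numbers is at most

$$\sum_{i\in I}\gamma_iP_i\rho_i^2=\sum_{i\in I}P_it_i^2\le\|t(Y)\|^2 .$$

Move the chosen points to their nearest neighbours, which lie outside $I$. Only $m$ points remain, and the two moves together change $Y$ by at most $2\|t(Y)\|$. This proves (4.3). □

From now on $j,\varepsilon,m,X$ are as in Theorem 3.2, $k$ is sufficiently large, and $K$ denotes constants depending only on $j$ and $\varepsilon$. Put $S=S_m(X)$. The theorem is trivial unless

$$S>0\qquad\text{and}\qquad\omega_m(X)\le S/\sqrt k, \tag{4.5}$$

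so we assume this. Let $C$ be an optimal set of centres, and put

$$h(x)=\operatorname{dist}(x,C),\qquad \nu(x)=\mu(x)h(x)^2,\qquad \zeta=k^{-\varepsilon/(6j)},\qquad\eta=\frac1{\zeta\sqrt k}.$$

We call $\nu$ the *weight*. The total weight is $S^2$. Note that $\zeta\ge k^{-1/6}$ and $\zeta/\eta\ge k^{1/6}$.

The next proof combines recursive cutting, as in [7], with the passage from expansion to concentration, as in [6].

**Lemma 4.4.** *Under* (4.5) *there are at most $k^{j+1}$ disjoint sets $A\subset\Omega$, called cells, with $\mu$-centroids $a_A$ and numbers $h_A>0$, such that:*

(i) *$h_A\le h\le2h_A$ on $A$, and $\operatorname{diam}A\le8h_A$;*

(ii) *$\operatorname{dist}(A,B)>\eta(h_A+h_B)$ for distinct cells $A,B$;*

(iii) *$\sum_{x\in A}\mu(x)\langle x-a_A,\theta\rangle^{2j}\le K(\eta h_A/\zeta)^{2j}\mu(A)$ for every unit vector $\theta$;*

(iv) *the set $R$ of points outside the cells has $\nu(R)\le K\zeta S^2\log k$.*

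**Proof.** Call $x,y\in\Omega\setminus C$ *neighbours* if $|x-y|\le\eta(h(x)+h(y))$. Between neighbours $\log_2h$ changes by at most $3\eta$. By averaging, there is a number $b$ such that the points where $\log_2h-b$ is within $3\eta$ of an integer have weight at most $6\eta S^2$. Discard them, and divide the other points of $\Omega\setminus C$ into pieces according to $\lfloor\log_2h-b\rfloor$. Points in distinct pieces are not neighbours. Each piece $A$ has a number $h_A$ with $h_A\le h\le2h_A$ on $A$, and its subsets inherit this number.

Call a piece *heavy* if its weight is at least $S^2/k^{j+1}$, and *light* otherwise. Suppose that a heavy piece $A$ contains a nonempty set $B$ with $\nu(B)\le\nu(A)/2$ whose neighbours in $A\setminus B$ have weight less than $\zeta\nu(B)$. Discard these neighbours, and replace $A$ by two pieces, $B$ and the remainder. Repeat this as long as possible. A point belongs to the set $B$ at most $1+\log_2k^{j+1}$ times, so the discarded weight is at most $K\zeta S^2\log k$. The final pieces satisfy (ii).

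*Light pieces.* Consider the functions

$$f=\sum_{A\text{ light}}c_A\bigl(\eta h_A-\operatorname{dist}(\cdot,A)\bigr)_+,\qquad|c_A|\le1 .$$

The summands have disjoint supports, so $f$ is 2-Lipschitz. Any $m$ orthogonality conditions cut a nonempty polytope out of the cube of coefficients. At a vertex of this polytope, all but at most $m$ coefficients are $\pm1$. If $\nu_0$ is the total weight of the light pieces, we obtain

$$\omega_m^2(X)\ge\frac{\eta^2}{16}\Bigl(\nu_0-\frac{mS^2}{k^{j+1}}\Bigr).$$

By (4.5), $\nu_0\le(16\zeta^2+1/k)S^2$. Discard the light pieces.

*Heavy pieces.* Let $\varphi$ be 1-Lipschitz, with $\nu$-median $\varphi_0$ on a final heavy piece $A$. Put $B_i=\{x\in A:\varphi(x)>\varphi_0+4i\eta h_A\}$. All neighbours of $B_{i+1}$ in $A$ lie in $B_i$. Since the cutting has stopped, $\nu(B_i)\ge(1+\zeta)\nu(B_{i+1})$. The same holds for $-\varphi$, and so

$$\nu\{x\in A:|\varphi(x)-\varphi_0|>4i\eta h_A\}\le(1+\zeta)^{-i}\nu(A)\qquad(i=0,1,\dots). \tag{4.6}$$

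Some $c\in C$ is the nearest centre for at least $1/m$ of the weight of $A$. Apply (4.6) to $\varphi(x)=|x-c|$ with $i=\lfloor1/(4\eta)\rfloor$. As $\zeta/\eta\ge k^{1/6}$, we have $(1+\zeta)^{-i}<\min(1/m,\zeta)$. Hence $\varphi_0\le3h_A$, and the points of $A$ with $|x-c|>4h_A$ have weight at most $\zeta\nu(A)$. Discard these too, and call what remains a cell. Now (i), (ii) and (iv) hold.

Finally apply (4.6) to $\varphi=\langle\cdot,\theta\rangle$. Its $2j$th moment about $\varphi_0$, for the normalized weight on the piece, is at most $K(\eta h_A/\zeta)^{2j}$. The cell has at least half the weight of the piece, and $h_A^2\mu\le\nu\le4h_A^2\mu$ there. So the same bound, with another $K$, holds for the normalized measure $\mu$ on the cell. Replacing $\varphi_0$ by the mean costs a factor of at most $2^{2j}$. This gives (iii). □

Define $\psi:\mathbb R^k\to(\mathbb R^k)^{\otimes j}$ by $\psi(y)=y^{\otimes j}/|y|^{j-1}$ and $\psi(0)=0$. Thus $|\psi(y)|=|y|$. For a tensor $z$ write $q_z=\langle z,\psi\rangle$.

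**Lemma 4.5.** *The map $\psi$ is $\sqrt j$-Lipschitz. There are closed symmetric convex sets $\mathcal B(y)$ of tensors, each of Gaussian measure at least $1-4\exp(-\frac12\log^2k)$, such that $|q_z(y)|\le|y|\log k$ for $z\in\mathcal B(y)$, and*

$$|q_z(y)-q_z(y')|\le\bigl(\sqrt{jk}+Kk^{1/4}\bigr)|y-y'|\qquad\text{for }z\in\mathcal B(y)\cap\mathcal B(y').$$

**Proof.** At $y\ne0$ the derivative of $\psi$ has singular value 1 in the radial direction and $\sqrt j$ in the $k-1$ directions orthogonal to it. This proves the first assertion. It also shows that $\mathrm E_\xi|\nabla q_\xi(y)|^2\le jk$, and that $|\nabla q_z(y)|$ is a $\sqrt j$-Lipschitz function of $z$.

Let $\mathcal B(0)$ be the whole space. For $y\ne0$ define $\mathcal B(y)$ by the three conditions

$$|q_z(y)|\le|y|\log k,\qquad|\nabla q_z(y)|\le\sqrt{jk}+\sqrt j\log k,$$

$$\max_{|v_1|=\dots=|v_j|=1}|\langle z,v_1\otimes\dots\otimes v_j\rangle|\le K\sqrt k .$$

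By Gaussian concentration, the first two fail with total probability at most $3\exp(-\frac12\log^2k)$. The maximum in the third is at most twice the maximum with the $v_i$ in a $1/(2j)$-net of the sphere. There is such a net with at most $(4j+1)^k$ points. So for suitable $K$ the third condition fails with probability at most $e^{-k}$.

Let $|y|\ge|y'|$. If $|y-y'|\ge k^{-1/4}|y|$, the first condition gives

$$|q_z(y)-q_z(y')|\le2k^{1/4}(\log k)\,|y-y'|,$$

which suffices. Otherwise, the third condition and the product rule show that the Hessian of $q_z$ has operator norm at most $K\sqrt k/|y|$ on the segment from $y$ to $y'$. Together with the second condition, this gives $|\nabla q_z|\le\sqrt{jk}+Kk^{1/4}$ on the segment. □

**Proof of Theorem 3.2.** For the cells of Lemma 4.4 put

$$\chi_A(x)=\Bigl(1-\frac{\operatorname{dist}(x,A)}{\eta h_A}\Bigr)_+ .$$

These functions have disjoint supports. Where $\chi_A>0$, we have $h\ge h_A/2$ and $|x-a_A|\le9h_A$. In particular every $\chi_A$ vanishes on $C$.

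We need a gluing estimate. For a scalar or vector valued map $\varphi$ let

$$\widehat\varphi(x)=\sum_A\chi_A(x)\,\varphi(x-a_A).$$

Given $x$ and $x'$, write $y=x-a_A$ if $\chi_A(x)>0$, and define $y'$ similarly. Suppose that $|\varphi(y)|\le b|y|$ and $|\varphi(y')|\le b|y'|$ whenever these vectors are defined. Suppose also that $|\varphi(y)-\varphi(y')|\le L_0|y-y'|$ if they come from the same cell. Then

$$|\widehat\varphi(x)-\widehat\varphi(x')|\le(L_0+18b/\eta)\,|x-x'|. \tag{4.7}$$

If the cell is the same, this holds because $\chi_A\le1$ and $\chi_A$ is $1/(\eta h_A)$-Lipschitz. Otherwise, $\chi_A(x)>0$ implies $\chi_A(x')=0$, so $\chi_A(x)\le|x-x'|/(\eta h_A)$. Hence $|\widehat\varphi(x)|\le9b|x-x'|/\eta$, and the same bound holds at $x'$.

*The inner variance of the cells.* Put

$$v=\sum_A\sum_{x\in A}\mu(x)|x-a_A|^2,\qquad F(x)=x-\sum_A\chi_A(x)(x-a_A),\qquad Z=F(X).$$

By (4.7), $F$ is $(20/\eta)$-Lipschitz. So (3.1) and (4.5) give $\omega_m(Z)\le20\zeta S$.

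On a cell $A$ we have $F=a_A$, and everywhere $|F(x)-x|\le18h(x)$. Using $C$ and the centroids as centres, with $n=m+k^{j+1}$, we get $S_n(Z)\le19\sqrt{\nu(R)}$. By Lemma 4.3 and Lemma 4.4(iv),

$$S_m(Z)\le K\zeta^{1/2}S\log^5k\le\zeta^{1/3}S .$$

Since $S\le\|X-Z\|+S_m(Z)\le\sqrt v+18\sqrt{\nu(R)}+S_m(Z)$, it follows that

$$v\ge(1-K\zeta^{1/3})S^2. \tag{4.8}$$

*A lower estimate of $T_m$.* Let $\Phi=\widehat\psi$. For each cell put

$$A'=\{x\in A:|x-a_A|\ge\zeta h_A\},\qquad \Sigma_A=\sum_{x\in A'}\mu(x)\Phi(x)\Phi(x)^{\mathrm T},$$

and let $\Sigma=\sum_A\Sigma_A$. Then $\operatorname{tr}\Sigma\ge v-\zeta^2S^2$. With $y=x-a_A$ and $y'=x'-a_A$, parts (i) and (iii) of Lemma 4.4 bound the Frobenius norm:

$$\begin{aligned}
\|\Sigma_A\|_{\mathrm F}^2&=\sum_{x\in A'}\mu(x)|y|^2\sum_{x'\in A'}\mu(x')\frac{\langle y/|y|,\,y'\rangle^{2j}}{|y'|^{2j-2}}\\
&\le K\mu(A)^2h_A^2\,(\zeta h_A)^{2-2j}(\eta h_A/\zeta)^{2j}\\
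&\le K\nu(A)^2\zeta^{2-6j}k^{-j}\le K\nu(A)^2\zeta^2/m .
\end{aligned}$$

The last step uses $\zeta^{-6j}=k^\varepsilon$ and $m\le k^{j-\varepsilon}$. Hence $\|\Sigma\|_{\mathrm F}\le K\zeta S^2/\sqrt m$. An orthogonal projection $P$ of rank at most $m$ has $\operatorname{tr}P\Sigma\le\sqrt m\,\|\Sigma\|_{\mathrm F}$. By (4.8),

$$T_m^2(\Phi,X)\ge\operatorname{tr}\Sigma-\sqrt m\,\|\Sigma\|_{\mathrm F}\ge(1-K\zeta^{1/3})S^2. \tag{4.9}$$

*An upper estimate of $T_m$.* Let $\mathcal B_x=\mathcal B(x-a_A)$ if $\chi_A(x)>0$, and let $\mathcal B_x$ be the whole space if there is no such cell. By Lemma 4.5 and (4.7), applied to $\psi$ and to $q_z$, the assumptions of Lemma 4.2 hold with

$$L=\sqrt{jk}+Kk^{1/4}+\frac{18\log k}{\eta}\le(1+K\zeta^{1/3})\sqrt{jk},\qquad\delta=4\exp(-\tfrac12\log^2k).$$

As $\delta$ decreases faster than every power of $k$, we obtain

$$T_m(\Phi,X)\le(1+K\zeta^{1/3})\sqrt{jk}\,\omega_m(X)+\zeta S .$$

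Comparing this with (4.9) proves the theorem, since $\zeta^{1/3}=k^{-\varepsilon/(18j)}$. □

**Proof of Theorem 3.3.** Theorem 2.2 with $j=2$, $m=k+1$ and $\delta\to0$ gives $L_k^2\ge2k(k+1)^{-2/k}$. This exceeds $k$ when $2^k>(k+1)^2$, that is, for $k\ge6$. It is also asymptotic to $2k$.

For the upper estimate apply Theorem 3.2 with $j=2$, $\varepsilon=1/2$ and $m=k+1$. Take for the $u_i$ the constant 1 and the $k$ coordinates. The supremum in Definition 3.1 is then attained by compactness, and a suitable multiple of a maximizer satisfies (1.1) with Lipschitz constant at most $(1+o(1))\sqrt{2k}$. □

**Proof of Theorem 3.4.** Let $j=\lfloor\alpha\rfloor+1$ and $\varepsilon=(j-\alpha)/2$. For large $k$,

$$\binom{k+j-1}{j-1}\le m\le k^{j-\varepsilon}.$$

The left-hand side is the dimension of the space of polynomials of degree less than $j$. So Theorem 2.2 gives $L_{k,m}^2\ge jk\,m^{-2/k}=(1-o(1))jk$. Theorem 3.2 gives the matching upper estimate. □

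## 5. Well-separated clusters

Conjecture 5.2 of [3] supposes that the representatives form $k+1$ well-separated clusters. If this only means that their distances are large compared with their diameters, it does not restore the constant $\sqrt k$.

Indeed, in the proof of Theorem 2.2 we may add to $X_N$ another $k$ points, as far from its values and from each other as we please. Give them a small probability and restore isotropy by an affine map. If this probability tends to zero fast enough, the configurations still converge to $\Gamma$ in every $L^p$, and the proof is unchanged. These $k+1$ clusters need not be the ones that minimize the variance.

If the clusters also account for most of the variance in every direction, the conjectured constant is exactly right.

**Proposition 5.1.** *Let the values of an isotropic configuration $X$ in $\mathbb R^k$ form $k+1$ clusters of diameter at most $\Delta$, at mutual distances at least $4\Delta$. Let $c(x)$ be the centroid of the cluster of $x$, and put $r(x)=x-c(x)$. Suppose that all eigenvalues of $\Sigma=\mathrm E\,r(X)r(X)^{\mathrm T}$ are at most $1/4$. Then* (1.1) *has a $\sqrt k$-Lipschitz solution. For each $k$, no smaller constant works for all such configurations.*

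**Proof.** Let $\theta$ be a unit eigenvector for the largest eigenvalue $\kappa$ of $\Sigma$. Then $\kappa\ge\operatorname{tr}\Sigma/k\ge S_{k+1}^2(X)/k$. Put

$$f(x)=\langle\theta,r(x)\rangle-\frac{\kappa}{1-\kappa}\langle\theta,c(x)\rangle .$$

The vectors $r(X)$ and $c(X)$ are centred and uncorrelated, with covariances $\Sigma$ and $I_k-\Sigma$. Hence $\mathrm Ef(X)=0$, $\mathrm EXf(X)=0$ and $\|f\|^2\ge\kappa$. Within a cluster $f$ is 1-Lipschitz. For $x,y$ in distinct clusters,

$$|f(x)-f(y)|\le2\Delta+\tfrac13(|x-y|+2\Delta)\le|x-y| .$$

Thus $\sqrt k\,f$ is a solution.

For sharpness take $Y$ from Theorem 2.2 with $j=1$, so that every 1-Lipschitz function of $Y$ has variance at most $1+\delta$. Let $U$ be independent of $Y$, isotropic, and uniform on the vertices of a regular simplex. For small $t>0$ the configuration $X=\sqrt{1-t^2}\,U+tY$ satisfies the assumptions. Its $k+1$ natural clusters are optimal, so $S_{k+1}^2(X)=kt^2$.

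Let $f$ be 1-Lipschitz and orthogonal to the affine functions. Write $f(X)=b(U)+f_1$, where $b(U)=\mathrm E[f(X)\mid U]$. Then $\|f_1\|^2\le(1+\delta)t^2$. Every centred function on the vertices of the simplex is linear, so $\|b\|=|\mathrm E\,b(U)U|$. The condition $\mathrm EXf(X)=0$ now gives

$$\sqrt{1-t^2}\,\|b\|=t\,|\mathrm Ef_1Y|\le t\|f_1\|.$$

Therefore $\|f\|^2\le(1+\delta)t^2/(1-t^2)$. A solution of (1.1) must have squared Lipschitz constant at least $k(1-t^2)/(1+\delta)$. Let $t\to0$ and then $\delta\to0$. □

Our results do not decide whether $L_k>\sqrt k$ for $2\le k\le5$, nor whether $L_k\le\sqrt{2k}$ for every $k$.

## References

[1] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[2] B. Awerbuch and D. Peleg, Sparse partitions, in: Proc. 31st IEEE Symp. on Foundations of Computer Science (1990) 503–513.

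[3] M. Bolla and G. Tusnády, Spectra and optimal partitions of weighted graphs, Discrete Math. 128 (1994) 1–20.

[4] M. Bolla, V. Winstein, T. You, F. Seidl and F. Abdelkhalek, Regularity based spectral clustering and mapping the Fiedler-carpet, arXiv:2112.10637 (2021).

[5] M. Charikar, S. Guha, É. Tardos and D.B. Shmoys, A constant-factor approximation algorithm for the $k$-median problem, J. Comput. System Sci. 65 (2002) 129–149.

[6] M. Gromov and V.D. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. 105 (1983) 843–854.

[7] R. Kannan, S. Vempala and A. Vetta, On clusterings: good, bad and spectral, J. ACM 51 (2004) 497–515.

[8] T.C. Kwok, L.C. Lau, Y.T. Lee, S. Oveis Gharan and L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, in: Proc. 45th ACM Symp. on Theory of Computing (2013) 11–20.

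[9] N. Linial and M. Saks, Low diameter graph decompositions, Combinatorica 13 (1993) 441–454.

[10] R. Peng, H. Sun and L. Zanetti, Partitioning well-clustered graphs: spectral clustering works!, SIAM J. Comput. 46 (2017) 710–743.

[11] A. Pinkus, $n$-Widths in Approximation Theory (Springer, Berlin, 1985).
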